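# Positive and Negative Feedback in Many Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear feedback that stabilizes the scalar integrator $\dot x=du$ must be matched to the sign of $d$. For $m$ channels, $\dot x=Du$ with $D$ constant, diagonal and invertible, one therefore expects to need $m$ signs, or else a list of $2^m$ candidate feedbacks. We show that far fewer suffice. If the magnitudes of the diagonal entries are unrestricted, the shortest list of linear time-invariant feedbacks containing a stabilizer for each $D$ has exactly $2^{\lfloor m/2\rfloor+1}$ members in the static case and $2^{\lceil m/2\rceil}$ in the dynamic case. If the magnitudes lie in a known compact subinterval of $(0,\infty)$, then exactly two dynamic feedbacks are needed, and static feedback needs only $\exp(O(\sqrt{\ln m}))$ bits of sign information. In particular, one static linear feedback can be stabilizing for $2^{m-m^{o(1)}}$ of the $2^m$ sign patterns. For sufficiently wide magnitude intervals we prove a static lower bound of $\log_2(m+1)$ bits, which does not match the upper bound.

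## 1. Linear multivariable system

Consider $m$ integrators, each with an unknown constant input coefficient:
$$\dot x(t)=Du(t),\qquad D=\operatorname{diag}(d_1,\dots,d_m),\quad d_i\ne0. \tag{1.1}$$
The *polarity pattern* of $D$ is $\sigma=(\operatorname{sgn}d_1,\dots,\operatorname{sgn}d_m)$. For $1\le\kappa<\infty$, let $\mathcal D_\kappa$ be the set of such $D$ with $\kappa^{-1}\le|d_i|\le\kappa$ for all $i$. Let $\mathcal D_\infty$ be the set of all invertible real diagonal matrices. By a *feedback* we mean a real linear time-invariant law
$$\dot\xi=F\xi+Gx,\qquad u=-Kx-H\xi,\qquad \xi\in\mathbb R^q, \tag{1.2}$$
of any order $q\ge0$. It is *static* if $q=0$. It *stabilizes* $D$ if the closed-loop matrix is Hurwitz.

For $m=1$, no feedback (1.2) is stabilizing for both polarities. Berger, Ilchmann and Ryan [1] take this dichotomy as their point of departure and exhibit a nonlinear scalar system that escapes it. We ask how much of the dichotomy survives when the system stays linear and the number of channels grows. A diagonal static feedback tolerates at most one pattern, so channel-by-channel design calls for $2^m$ candidates.

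Write $[i]:=\{1,\dots,i\}$, $d_I:=\prod_{i\in I}d_i$ and $\sigma_I:=\prod_{i\in I}\sigma_i$.

**Definition 1.1.** $N_{\rm d}(m,\kappa)$ is the least size of a list of feedbacks such that each $D\in\mathcal D_\kappa$ is stabilized by some member. $N_{\rm s}(m,\kappa)$ is the same number for static feedbacks.

A feedback is an *$r$-parity feedback on $\mathcal D_\kappa$* if $[m]$ can be partitioned into $r$ groups so that the feedback stabilizes every $D\in\mathcal D_\kappa$ with $d_I>0$ for each group $I$.

An $r$-parity feedback tolerates at least $2^{m-r}$ patterns. Reversing one input in each of any chosen groups produces $2^r$ feedbacks that together cover $\mathcal D_\kappa$. To select the right one, it is enough to know the $r$ signs $\sigma_I$.

**Theorem 1.2.**

(i) *For unrestricted magnitudes and all $m\ge1$,*
$$N_{\rm s}(m,\infty)=2^{\lfloor m/2\rfloor+1},\qquad N_{\rm d}(m,\infty)=2^{\lceil m/2\rceil}.$$

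(ii) *For all $m\ge1$ and $1\le\kappa<\infty$, $N_{\rm d}(m,\kappa)=2$.*

(iii) *There is an absolute constant $c_0$ such that, for all $m\ge2$ and $1\le\kappa<\infty$, there is a static $r$-parity feedback on $\mathcal D_\kappa$ with*
$$r\le\exp\big(c_0\sqrt{\ln m}\,\big).$$
*The partition does not depend on $\kappa$. In particular, $\log_2N_{\rm s}(m,\kappa)\le\exp(c_0\sqrt{\ln m})$.*

(iv) *If $\kappa>\exp(m^4)$, then $N_{\rm s}(m,\kappa)\ge m+1$.*

Part (iii) is the principal result. Once any bounds on the magnitudes are known, the number of bits needed by a memoryless linear feedback drops from about $m/2$ to less than every positive power of $m$. Parts (iii) and (iv) leave a gap, which we do not close.

Part (i) is proved in Section 2, parts (ii) and (iv) in Section 3, and part (iii) in Section 4. Section 5 gives examples and transfers the designs to general stabilizable systems.

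We shall use the following expansion. By multilinearity of the determinant in its first $m$ rows, the closed-loop characteristic polynomial is
$$\chi_D(s)=\det\begin{pmatrix}sI+DK&DH\\-G&sI-F\end{pmatrix}=\sum_{I\subseteq[m]}d_I\,s^{m-|I|}p_I(s). \tag{1.3}$$
The polynomials $p_I$ are independent of $D$ and have degree at most $q$, and $p_\emptyset(s)=\det(sI-F)$. In the static case, $p_I$ is the principal minor of $K$ indexed by $I$. Stability forces
$$\chi_D(0)=d_{[m]}\,p_{[m]}(0)>0. \tag{1.4}$$

## 2. Feedback system: unrestricted magnitudes

**Proposition 2.1.** *On $\mathcal D_\infty$ there are a static $(\lfloor m/2\rfloor+1)$-parity feedback and a dynamic $\lceil m/2\rceil$-parity feedback.*

*Proof.* First let $m=2k+1$. Name the states $y_0,y_1,\dots,y_k,v_1,\dots,v_k$ and their input coefficients $a_0,a_1,\dots,a_k,b_1,\dots,b_k$. With $y_{k+1}:=0$, choose the static feedback that gives
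$$\dot y_0=a_0(y_1-y_0),\qquad \dot y_j=a_jv_j,\qquad \dot v_j=b_j(y_{j-1}-2y_j+y_{j+1})\quad(1\le j\le k).$$
Suppose that $a_0>0$ and $a_jb_j>0$ for $1\le j\le k$. These are $k+1$ parity conditions. The form
$$V:=\tfrac12\sum_{j=0}^k(y_{j+1}-y_j)^2+\tfrac12\sum_{j=1}^k\frac{a_j}{b_j}v_j^2$$
is then positive definite, and $\dot V=-a_0(y_1-y_0)^2$.

On a solution with $\dot V\equiv0$, the function $y_1=y_0$ is constant. If $y_j=y_{j-1}$ is constant and $1\le j\le k$, then $v_j\equiv0$, and so $y_{j+1}=y_j$. Hence all $y_j$ equal $y_{k+1}=0$ and all $v_j$ vanish. LaSalle's principle gives asymptotic stability.

For even $m$, append one channel with $u_m=-x_m$, as a group of its own.

For the dynamic design, split the channels into pairs and at most one singleton. On the singleton use $u_i=-x_i$. On a pair, say $\{1,2\}$, use $u_1=x_2$ and $u_2=-\frac{s+1}{s+2}x_1$. The resulting polynomial $s^3+2s^2+gs+g$, with $g=d_1d_2$, is Hurwitz for every $g>0$. ∎

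**Proposition 2.2.** *Given finitely many feedbacks, there are magnitudes $|d_1|,\dots,|d_m|$ at which each feedback stabilizes at most $2^{m-\lceil m/2\rceil}$ patterns, and each static one at most $2^{m-\lfloor m/2\rfloor-1}$.*

*Proof.* Let $n$ bound all the closed-loop orders $m+q$. Put
$$b:=2n+1,\qquad w_i:=b^{m-i},\qquad \lambda_i:=2w_i/b\qquad(0\le i\le m),$$
so that
$$\sum_{j>i}w_j<\lambda_i<w_i/n. \tag{2.1}$$
Take $d_i=\sigma_it^{w_i}$, with $t$ large. There are finitely many feedbacks and patterns, so it suffices to prove the bounds for one feedback and all sufficiently large $t$. By (1.4) we may assume that $p_{[m]}\neq0$.

Consider only sets $I$ with $p_I\ne0$. Let $n_I$ and $a_I$ be the degree and leading coefficient of $s^{m-|I|}p_I(s)$, and define
$$w(I):=\sum_{i\in I}w_i,\qquad L_I(\lambda):=w(I)+n_I\lambda .$$
The numbers $w(I)$ are distinct. Among the sets containing $[i]$, let $I_i$ be the one for which $(n_I,w(I))$ is lexicographically greatest. Inequalities (2.1) have two consequences.

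(a) If $0<\lambda\le\lambda_i$ and $I\not\supseteq[i]$, then $L_I(\lambda)<L_{[m]}(\lambda)$.

(b) If $\lambda\ge\lambda_i$, then sets having the same intersection with $[i]$ are ordered by $L_I(\lambda)$ as they are ordered lexicographically by $(n_I,w(I))$.

In particular, $I_i$ is the unique maximizer of $L_I(\lambda_i)$.

Put $g_i:=n_{I_{i-1}}-n_{I_i}\ge0$, and call $i$ a *jump* if $g_i>0$. Since $I_0=\emptyset$ and $I_m=[m]$, we have $\sum_ig_i\ge m$.

Let $i$ be a jump. Then $i\notin I_{i-1}$. By (a) and (b), only $I_{i-1}$ and $I_i$ can maximize $L_I$ on $[\lambda_i,\lambda_{i-1}]$. They share the maximum value $L^*$ at some $\lambda^*>0$ in that interval. By (1.3), as $t\to\infty$,
$$t^{-L^*}\chi_D(t^{\lambda^*}z)\to z^{n_{I_i}}\big(\sigma_{I_{i-1}}a_{I_{i-1}}z^{g_i}+\sigma_{I_i}a_{I_i}\big)$$
locally uniformly in $z$. The limit has a zero with positive real part if $g_i\ge3$, or if its two coefficients have opposite signs. By Rouché's theorem, stability for large $t$ therefore requires
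$$g_i\le2,\qquad \sigma_{I_{i-1}\triangle I_i}=\operatorname{sgn}(a_{I_{i-1}}a_{I_i})\qquad\text{for every jump }i. \tag{2.2}$$

If any pattern is stabilized, there are thus at least $\lceil m/2\rceil$ jumps. The least element of $I_{i-1}\triangle I_i$ is $i$, so the parity conditions in (2.2) are independent. This proves the first bound.

It also proves the second, unless there are exactly $m/2$ jumps, each with $g_i=2$. For a static feedback, $n_I=m-|I|$, so in that case every set $I_{i-1}\triangle I_i$ in (2.2) has even size. The solutions of (2.2) then occur in pairs $\pm\sigma$. At most one member of each pair is stabilized, because stability requires $\operatorname{tr}(DK)>0$. ∎

Propositions 2.1 and 2.2 prove Theorem 1.2(i).

## 3. Feedback system: bounded magnitudes

**Proposition 3.1.** *If $\kappa<\infty$, there is a dynamic $1$-parity feedback on $\mathcal D_\kappa$, and $N_{\rm d}(m,\kappa)=2$.*

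*Proof.* By (1.4), one feedback cannot cover $\mathcal D_\kappa$. For $\varepsilon>0$, define polynomials $\alpha,\beta$ of degree $m-1$ by
$$s^m\alpha(s)+\beta(s)=\sum_{k=0}^{2m-1}\varepsilon^{k^2}s^{2m-1-k}.$$
Set $u_i=x_{i+1}$ for $i<m$, and $u_m=-(\beta/\alpha)x_1$, realized with $\det(sI-F)=\alpha(s)$. Then $\chi_D=s^m\alpha+d_{[m]}\beta$.

Let $d_{[m]}\in[\kappa^{-m},\kappa^m]$. At $s=-\varepsilon^{2j}$, $0\le j\le2m-1$, the term with $k=j$ dominates as $\varepsilon\to0$, uniformly in $d_{[m]}$. For small $\varepsilon$, the signs of $\chi_D$ at these $2m$ points therefore alternate, and all its zeros are negative. ∎

The next proof adapts the isolation lemma of Mulmuley, Vazirani and Vazirani [2].

**Proposition 3.2.** *If $\kappa>\exp(m^4)$, then $N_{\rm s}(m,\kappa)\ge m+1$.*

*Proof.* We may assume that $\kappa$ is finite. Take a list of at most $m$ static feedbacks, and choose the numbers $\ln|d_i|$ independently and uniformly in $[-\ln\kappa,\ln\kappa]$.

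Fix a feedback and $i,k\in[m]$. Consider the maximum of $\ln|d_Ip_I|$ over the $k$-element sets containing $i$, and the maximum over those not containing $i$. If both are finite, their difference is $\ln|d_i|$ plus a quantity independent of $d_i$. It lies in $[-m,m]$ with probability at most $m/\ln\kappa$. There are at most $m^3$ such events, so some choice of magnitudes avoids them all. Fix that choice.

The coefficient of $s^{m-k}$ in $\chi_D$ is $\sum_{|I|=k}d_Ip_I$. If all its terms vanish, the feedback stabilizes nothing. Otherwise one term, indexed by $I_k$ say, exceeds every other in modulus by a factor greater than $e^m$. To see this for a competitor $I$, choose $i\in I\triangle I_k$. That term determines the sign of the coefficient.

Stability therefore prescribes $\sigma_{I_1},\dots,\sigma_{I_m}$. The sets $\emptyset,I_1,\dots,I_m$ are distinct, so their span over $\mathbb F_2$ has at least $m+1$ elements. Each feedback thus stabilizes at most $2^m/(m+1)$ patterns, and the list misses some pattern. ∎

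We turn to the static design. Throughout, an *interval* is an open interval $J=(a,b)$ with integer endpoints and length $|J|=b-a>0$. A *priced family* is a finite set $\mathcal J$ of intervals, each with a real price $c(J)$. A *packing* $P$ is a set of pairwise disjoint members of $\mathcal J$, possibly empty. Its length $|P|$ and price $c(P)$ are the sums over its members.

**Definition 3.3.** A priced family *exposes* the integer $k$ if, for some $\lambda\in\mathbb R$, every packing that minimizes $c(P)-\lambda|P|$ has length $k$.

Given a family of subintervals of $(0,m)$ and real gains $g_J$, join the integrators into a chain and close one loop for each interval:
$$u_b=x_{b+1}-\sum_{a:\,(a,b)\in\mathcal J}g_{(a,b)}\,x_{a+1}\qquad(1\le b\le m,\ \ x_{m+1}:=0). \tag{3.1}$$
Write $d_{(a,b)}:=d_{a+1}\cdots d_b$. Let $\chi_b$ be the characteristic polynomial of the leading $b\times b$ block of the closed-loop matrix, with $\chi_0=1$. Expansion along the last row gives
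$$\chi_b=s\chi_{b-1}+\sum_{a:\,(a,b)\in\mathcal J}g_{(a,b)}\,d_{(a,b)}\,\chi_a .$$
Hence
$$\chi_D(s)=\sum_{P}s^{m-|P|}\prod_{J\in P}g_Jd_J, \tag{3.2}$$
where the sum is over all packings.

**Proposition 3.4.** *Suppose that a priced family of subintervals of $(0,m)$ has $r+1$ distinct endpoints and exposes $0,1,\dots,m$. Let $\kappa<\infty$. For all sufficiently small $\varepsilon>0$, the law (3.1) with $g_J=\varepsilon^{c(J)}$ is an $r$-parity feedback on $\mathcal D_\kappa$.*

*Proof.* Let the endpoints be $0=t_0<\dots<t_r=m$, and take the groups $\{t_{j-1}+1,\dots,t_j\}$. If all group products are positive, then $\prod_{J\in P}d_J\in[\kappa^{-m},\kappa^m]$ for every packing $P$.

Let $\lambda_k$ expose $k$. Adding the strict optimality inequalities for $k$ and $k+1$ shows that $\lambda_k<\lambda_{k+1}$. At $s=-\varepsilon^{\lambda_k}$, formula (3.2) gives
$$s^{-m}\chi_D(s)=\sum_P(-1)^{|P|}\varepsilon^{c(P)-\lambda_k|P|}\prod_{J\in P}d_J .$$
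For small $\varepsilon$ this has sign $(-1)^k$, uniformly over the matrices $D$ under consideration. So $\chi_D$ has $m$ distinct negative zeros. ∎

## 4. Interval families with few endpoints

It remains to expose every length while using few endpoints. We first construct a small graph whose cheapest paths realize every length in a long range. We then encode many copies of this graph by intervals that share their endpoints.

A *network* is a finite acyclic directed multigraph in which every edge has a non-negative length and a real cost. The length $\ell(\gamma)$ and cost $c(\gamma)$ of a path $\gamma$ are the sums over its edges. Its *excess* is $c(\gamma)-\ell(\gamma)^2$.

The recursion in the next proof is modelled on the parametric shortest path constructions of Carstensen [3] and of Mulmuley and Shah [4]. Our additional requirement is that no integer length be skipped.

**Proposition 4.1.** *For each $n\ge1$ there is a network with a source, a sink, integer edge lengths and at most $\exp(10\sqrt{\ln n}+20)$ edges, such that:*

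- *every source–sink path has length in $[0,n-1]$ and non-negative excess;*
- *every integer in $[0,n-1]$ is the length of a source–sink path of excess zero.*

*Proof. Step 1: a recursion.* Fix integers $W\ge1$ and $j\ge0$, and put $\delta_i:=(40W)^{j-i}$ for $0\le i\le j$. We use networks with $W$ inputs (vertices without incoming edges) and $W$ outputs (vertices without outgoing edges), both labelled $0,\dots,W-1$.

Given a level $i$ and integer *phases* $\theta_0,\dots,\theta_{W-1}$, call a path *regular* if, for some $a$, it joins input $a$ to output $a$, has excess zero, and has length in $\theta_a+\delta_i\mathbb Z$.

We claim that, for every level $i$ and all phases, there is a network with at most $(7\cdot200^i-2)W^2$ edges, with edge lengths in $4^{-i}\mathbb Z$, and with the following properties.

(a) Every input–output path has length at most $4\delta_0$. It is either regular or has excess at least $\delta_i^2/4$.

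(b) For each $a$, every $x\in\theta_a+\delta_i\mathbb Z$ with $|x-2\delta_0|\le\delta_0+\delta_i$ is the length of a regular path from input $a$.

For $i=0$, join input $a$ to output $a$ by an edge of length $x$ and cost $x^2$, for each $x$ in (b). This uses at most $5W$ edges.

For $i\ge1$, write $\delta:=\delta_i$ and $\Delta:=\delta_{i-1}=40W\delta$. We may assume that $0\le\theta_a<\delta$. The network consists of $40$ branches that share only their inputs and outputs, one for each offset $o\in\{0,W\delta,\dots,39W\delta\}$. For the branch with offset $o$, define
$$\alpha_a:=o+2\theta_a-4a\delta\quad(0\le a<W),\qquad \beta_b:=o+2b\delta\quad(0\le b<3W).$$
Then
$$|\alpha_a-\beta_b|\le10W\delta=\Delta/4,\qquad |\alpha_a-\alpha_{a'}|\ge2\delta\quad(a\ne a'). \tag{4.1}$$

The branch has three parts in series.

- The first and third parts are level-$(i-1)$ networks with phases $\alpha_a$. Their lengths and costs are multiplied by $\frac14$.
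- The middle part consists of three level-$(i-1)$ networks side by side, which together have the $3W$ phases $\beta_b$. Their lengths and costs are multiplied by $\frac12$.

Join each output $a$ of the first part to each input $b$ of the middle part. Join each output $b$ of the middle part to each input $a$ of the third part. These *junction* edges have length $0$ and cost $-\frac18(\alpha_a-\beta_b)^2$. The total number of edges is at most
$$40\big(5(7\cdot200^{i-1}-2)W^2+6W^2\big)\le(7\cdot200^i-2)W^2 .$$

Let a path have parts with unscaled lengths $x_1,x_2,x_3$ and unscaled excesses $\pi_1,\pi_2,\pi_3$. Its length is $(x_1+2x_2+x_3)/4\le4\delta_0$. Its excess is
$$\frac{\pi_1+2\pi_2+\pi_3}{4}+\frac{(x_1-x_2)^2+(x_2-x_3)^2}{8}+\frac{(x_1-x_3)^2}{16}+c^*, \tag{4.2}$$
where $c^*$ is the cost of its two junction edges. By (4.1), $c^*\ge-\Delta^2/64$.

If some part is not regular, then (4.2) is at least $\Delta^2/16-\Delta^2/64\ge\delta^2/4$. Otherwise
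$$x_1=\alpha_a+t_1\Delta,\qquad x_2=\beta_b+t_2\Delta,\qquad x_3=\alpha_{a'}+t_3\Delta,$$
where $t_1,t_2,t_3$ are integers and $a,b,a'$ are the labels of the three parts. If $t_1,t_2,t_3$ are not all equal, then (4.2) is at least $\frac18(3\Delta/4)^2-\Delta^2/64\ge\delta^2/4$.

If all three equal $t$, then $c^*$ cancels the second term of (4.2), leaving $(\alpha_a-\alpha_{a'})^2/16$. For $a\ne a'$ this is at least $\delta^2/4$. For $a=a'$ the path is regular, with length
$$t\Delta+o+\theta_a+(b-2a)\delta. \tag{4.3}$$
This proves (a).

Every $x\in\theta_a+\delta\mathbb Z$ has the form (4.3) with $0\le b-2a<W$. By (4.1), the numbers $\alpha_a+t\Delta$ and $\beta_b+t\Delta$ lie within $\Delta/8$ of $x$. Since $\delta+\Delta/8\le\Delta$, property (b) at level $i-1$ supplies the three parts whenever $|x-2\delta_0|\le\delta_0+\delta$. The claim follows.

*Step 2: filling the range.* Take $i=j$ and zero phases. Keep input $0$ as source and output $0$ as sink. Multiply lengths by $4^j$ and costs by $16^j$, and write $T_j:=(160W)^j$.

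The resulting network has integer edge lengths. All its source–sink paths have non-negative excess and length in $[0,4T_j]$. Every multiple of $4^j$ in $[T_j,3T_j]$ is realized with excess zero.

To *shift* this network by an integer $z\ge0$, add $2z\ell$ to the cost of each edge of length $\ell$, and prefix an edge of length $z$ and cost $z^2$. Path lengths increase by $z$, and excesses do not change.

Now put $\tau:=\lceil\sqrt{\ln n}\,\rceil$ and $W:=3^\tau$, so that $T_\tau\ge n$. For an integer $k\in[0,n-1]$, let $\rho:=\min\{k,n-1-k\}$. The at most six values with $\rho<3$ are realized by single edges of length $k$ and cost $k^2$.

For any other $k$, choose $j<\tau$ with $3T_j\le\rho<3T_{j+1}$. Choose a shift
$$z=yT_j+z_0\in[k-3T_j,\,k-T_j],\qquad y\in\mathbb Z,\quad 0\le z_0<4^j,\quad z_0\equiv k\pmod{4^j}.$$
The shifted network realizes $k$ with excess zero, and all its path lengths lie in $[0,n-1]$.

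For fixed $j$, the condition $\rho<480WT_j$ leaves at most $970W$ possible values of $y$. Connect all the distinct shifted networks, and the single edges, in parallel. The number of edges is at most
$$6+\sum_{j<\tau}970W\cdot4^j\cdot7\cdot200^jW^2\le10^4\cdot21600^\tau\le\exp(10\sqrt{\ln n}+20).\qquad∎$$

The next proposition allows a family to be enlarged without losing any exposed length.

**Proposition 4.2.** *Let $\mathcal J$ and $\mathcal J'$ be priced families, and let $\nu$ be a finite measure on $\mathbb R$ such that*
$$\nu(J)\ge|J|\quad(J\in\mathcal J),\qquad \nu(J)<|J|\quad(J\in\mathcal J'). \tag{4.4}$$
*Call a packing from $\mathcal J'$ "full" if its union carries all the mass of $\nu$, and suppose that one exists. Then $\mathcal J\cup\mathcal J'$ can be priced so as to expose:*

- *every length exposed by $\mathcal J$;*
- *every length exposed by $\mathcal J'$ when the minimization in Definition 3.3 is restricted to full packings.*

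*Proof.* Multiply $\nu$ by a constant slightly greater than $1$, so that all the inequalities (4.4) are strict. Keep the prices in $\mathcal J$. Add $M(|J|-\nu(J))$ to the price of each $J\in\mathcal J'$, where $M$ is large.

At a fixed parameter $\lambda$, no minimizer then uses a member of $\mathcal J'$. So the old lengths remain exposed.

At the parameter $M+\lambda$, the objective, in terms of the original prices, is
$$c(P)-\lambda|P|-M\,\nu\Big(\bigcup P\Big)+M\sum_{J\in P\cap\mathcal J}\big(\nu(J)-|J|\big).$$
For large $M$, its minimizers are precisely the full packings from $\mathcal J'$ that minimize $c(P)-\lambda|P|$. Only finitely many values of $\lambda$ are needed, so one $M$ serves for all. ∎

Fix $m\ge2$, and put
$$E:=\big\lfloor\exp(10\sqrt{\ln m}+20)\big\rfloor,\qquad Q:=4E(E+1).$$

**Proposition 4.3.** *Let $j\ge0$ and $R=2^jQ^2$, with $2R\le m$. There is a priced family of subintervals of $(-R,R)$ that exposes $0,1,\dots,2R$, has at most $3Q^2(j+1)$ endpoints, and satisfies*
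$$a\le R/2\quad\text{and}\quad b\ge-R/2\qquad\text{for each member }(a,b). \tag{4.5}$$

*Proof.* For $j=0$, take nested intervals containing $(0,1)$, one of each length $k=1,\dots,2R$, with price $k^2$.

We pass from $R$ to $2R$. Put $n:=2^j$. We enlarge the range in $2Q^2$ stages, alternately by $n$ on the right and by $n$ on the left, beginning on the right. Each stage will expose the next $n$ lengths. We describe the right stages; the left stages are their mirror images.

*Step 1: shared endpoints.* Take the network of Proposition 4.1 for this $n$. Delete the edges lying on no source–sink path, and duplicate edges until there are exactly $E$. Number the edges so that $i<i'$ whenever edge $i'$ can follow edge $i$. Let $\ell_i$ and $c_i$ be their lengths and costs.

Divide $[-R,-R/2]$ into $Q^2/4=E(E+1)Q$ slots of length $2n$. Label the slots from left to right, in lexicographic order, by the pairs
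$$(i,\zeta),\qquad 1\le i\le E,\quad 1\le\zeta\le(E+1)Q .$$
In the slot $[z,z+2n]$ with label $(i,\zeta)$, place the *hole* $[z+n,z+n+\ell_i]$, which may be a single point.

Label the $Q^2$ right stages, in order of occurrence, by the pairs $(\mu,\rho)\in[Q]^2$ in lexicographic order. In stage $(\mu,\rho)$, the *active* hole for edge $i$ is the one labelled $(i,\mu i+\rho)$.

*Step 2: the new intervals.* Suppose that stage $(\mu,\rho)$ enlarges the range from $(x,y-n)$ to $(x,y)$. Let $\mathcal J$ be the family built so far. Let $\mathcal J'$ consist of the following intervals:

- from $x$ to the left end of the active hole for $i$, with price $c_i$, if edge $i$ leaves the source;
- from the right end of the active hole for $i$ to the left end of that for $i'$, with price $c_{i'}$, if edge $i'$ can immediately follow edge $i$;
- from the right end of the active hole for $i$ to $y$, with price $0$, if edge $i$ enters the sink.

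Each source–sink path $\gamma$ gives a packing of length $y-x-\ell(\gamma)$ and price $c(\gamma)$. For this packing and $\lambda=-2k$,
$$c(P)-\lambda|P|=\big(c(\gamma)-\ell(\gamma)^2\big)+(\ell(\gamma)-k)^2+2k(y-x)-k^2 .$$
Among these packings, every length $y-x-k$ with $0\le k<n$ is therefore exposed.

*Step 3: the measure.* Put $\bar h:=n-\frac12$. Let $\eta_i$ be $i/(2E+2)$ plus the greatest length of a path from the source to the tail of edge $i$. Then
$$0<\eta_i\le\eta_i+\ell_i<\bar h,\qquad \eta_i+\ell_i<\eta_{i'}\ \text{ if $i'$ can follow $i$}. \tag{4.6}$$
Define a continuous function $h\colon[x,y]\to[0,\bar h]$ by the following rules, interpolating linearly elsewhere.

- Set $h(x)=0$, $h(y)=\bar h$, and $h=0$ on $[-R/2,y-n]$.
- If $x<-R$, set $h=\bar h$ on $[x+n,-R]$.
- On the hole $(i,\zeta)$, set $h=\bar h$ if $\zeta>\mu i+\rho$, and $h=0$ if $\zeta<\mu i+\rho$.
- On the active hole for $i$, let $h$ rise with slope $1$ from $\eta_i$ to $\eta_i+\ell_i$.

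Every interpolated piece on which $h$ increases has length at least $n>\bar h$. So $h'<1$ almost everywhere outside the active holes.

Let $\nu$ have density $1-h'$ on $[x,y]$. This density vanishes on the active holes and is positive elsewhere in $[x,y]$. Hence the full packings from $\mathcal J'$ are exactly the packings given by source–sink paths. Moreover,
$$\nu((a,b))=(b-a)-\big(h(b)-h(a)\big).$$
By (4.6), $\nu(J)<|J|$ for every $J\in\mathcal J'$.

*Step 4: the old intervals.* We must check that $h(b)\le h(a)$ for every $(a,b)\in\mathcal J$. If $b\ge-R/2$, then $h(b)=0$ and there is nothing to prove.

Otherwise, (4.5) and the construction show that $(a,b)$ was introduced in an earlier right stage $(\mu',\rho')$ of the present doubling. There are two possibilities.

First, $a$ may be the left end of the range at that stage. A left stage has occurred since then, so $a\in[x+n,-R]$ and $h(a)=\bar h$.

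Second, $a$ and $b$ may belong to holes $(i,\mu'i+\rho')$ and $(i',\mu'i'+\rho')$, with $i<i'$. Put
$$f(t):=(\mu'-\mu)t+\rho'-\rho .$$
If $\mu'=\mu$, then $f<0$. If $\mu'<\mu$, then $f$ is strictly decreasing. In both cases $f(i)>0$ or $f(i')<0$. Accordingly, $h(a)=\bar h$ or $h(b)=0$.

Thus (4.4) holds, and Proposition 4.2 completes the stage.

After all the stages, the range is $(-2R,2R)$ and every length up to $4R$ is exposed. Each interval $(a,b)$ has $a\le R$ and $b\ge-R$, which is (4.5) for $2R$. We have added at most $2Q^2$ ends of ranges and $Q^2$ ends of holes. ∎

*Proof of Theorem 1.2(iii).* Write $m$ as a sum of distinct numbers $2^{j+1}Q^2$ and a remainder less than $2Q^2$. Split the channels accordingly. Apply Propositions 4.3 and 3.4 to each block of size $2^{j+1}Q^2$, after translating its range. On each remaining channel use $u_i=-x_i$.

The resulting block-diagonal static feedback is an $r$-parity feedback on $\mathcal D_\kappa$, with
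$$r\le2Q^2+3Q^2(\log_2m)^2\le320\,E^4(\log_2m)^2\le\exp\big(c_0\sqrt{\ln m}\,\big)$$
for an absolute constant $c_0$. Only the parameter $\varepsilon$ depends on $\kappa$. ∎

**Corollary 4.4.** *For every $m\ge2$ there is a real matrix $K$ such that $\dot x=-\operatorname{diag}(\sigma)Kx$ is exponentially stable for at least*
$$2^{\,m-\exp(c_0\sqrt{\ln m})}=2^{\,m-m^{o(1)}}$$
*of the $2^m$ patterns $\sigma$.*

## 5. Examples and general linear systems

The smallest static example with two stabilizing patterns has three channels:
$$u_1=x_2-x_1,\qquad u_2=x_3,\qquad u_3=x_1-2x_2 .$$
Its characteristic polynomial is $s^3+d_1s^2+2d_2d_3\,s+d_1d_2d_3$. This is Hurwitz whenever $d_1>0$ and $d_2d_3>0$. Channels 2 and 3 may thus be reversed together, whatever the magnitudes.

The constant $c_0$ is large, and for moderate $m$ a simpler family is preferable. Let $m=k^2$, and use in (3.1) the intervals $(a,b)$ with
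$$a\in\{0,1,\dots,k-1\},\qquad b\in\{k,2k,\dots,k^2\}.$$
Any two of them intersect, and each length $1,\dots,m$ occurs exactly once. With prices $|J|^2$, Proposition 3.4 gives a $(2k-1)$-parity feedback. When $\kappa=1$, formula (3.2) shows that any real monic polynomial of degree $m$ can be assigned simultaneously for $2^{(k-1)^2}$ patterns. For $100$ channels, $19$ signs suffice and $2^{81}$ patterns are tolerated.

Now consider
$$\dot x=Ax+BDu,\qquad (A,B)\text{ known and stabilizable},\quad \operatorname{rank}B=m. \tag{5.1}$$
The classical high-gain argument reduces this system to (1.1).

**Proposition 5.1.** *There is a matrix $L$ with the following property. If (1.2) stabilizes (1.1) for all $D$ in a compact set, then, for all sufficiently large $k$, the law*
$$\dot\xi=k(F\xi+GLx),\qquad u=-k(KLx+H\xi)$$
*stabilizes (5.1) for all $D$ in that set. In particular, the upper bounds in Theorem 1.2(ii) and (iii) hold for (5.1), whatever its state dimension.*

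*Proof.* Choose coordinates $(x_1,x_2)$ in which $B=(0\ \ I)^\top$. By the Hautus test, the pair of blocks $(A_{11},A_{12})$ is stabilizable. Choose $L_0$ so that $A_0:=A_{11}+A_{12}L_0$ is Hurwitz, and put $Lx:=x_2-L_0x_1$.

With $\omega:=(Lx,\xi)$, the closed loop is
$$\dot x_1=A_0x_1+M_1\omega,\qquad \dot\omega=M_2x_1+(kA_D+M_3)\omega .$$
Here $A_D$ is the closed-loop matrix of (1.1)–(1.2), and the $M_i$ are independent of $k$ and $D$.

Let $P_0$ and $P_D$ solve the Lyapunov equations for $A_0$ and $A_D$ with right-hand side $-I$. By compactness, $P_D$ is bounded. So, for a constant $c$, the derivative of $x_1^\top P_0x_1+\omega^\top P_D\omega$ is at most
$$-\|x_1\|^2-k\|\omega\|^2+c\|\omega\|\big(\|x_1\|+\|\omega\|\big).$$
This is negative definite for large $k$. ∎

When only the signs are unknown, we can say exactly when the one remaining bit is needed.

**Proposition 5.2.** *The least number of dynamic linear time-invariant state feedbacks needed to cover (5.1) for all $D\in\mathcal D_1$ is $1$ if $A$ has no eigenvalue in $[0,\infty)$, and is $2$ otherwise.*

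*Proof.* Two feedbacks suffice by Proposition 5.1. The closed-loop polynomial is affine in each $\sigma_i$, so its mean over all patterns is $\det(sI-A)\det(sI-F)$. If one feedback suffices, this mean is positive on $[0,\infty)$, and so $A$ has no eigenvalue there.

Conversely, suppose that $A$ has no such eigenvalue. Choose coordinates adapted to the reachable subspaces of the first $1,2,\dots,m$ inputs. Then $A$ is block triangular. Its $i$th diagonal block, if non-empty, is controllable from input $i$, and the remaining block is Hurwitz. Feeding block $i$ back to input $i$ preserves the triangular form. It therefore suffices to stabilize both of $\pm1/a(s)$ by one controller, where $a$ is monic, has degree $n\ge1$, and has no zero in $[0,\infty)$.

Let $\mathcal S$ be the ring of proper stable real rational functions. We use the theorem of Youla, Bongiorno and Lu [5]; see also [6, §3.2]. It states that if $f,g\in\mathcal S$ are coprime, and $g$ has constant sign at the zeros of $f$ in $[0,\infty]$, then $g+fh$ is a unit of $\mathcal S$ for some $h\in\mathcal S$.

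Write $(s+1)^{2n-1}=a\alpha_0+\beta_0$ with $\deg\beta_0<n$, and take
$$f=\frac{a}{(s+1)^{2n}},\qquad g=\frac{a\alpha_0-\beta_0}{(s+1)^{2n-1}} .$$
Then $g=-1$ at the unstable zeros of $a$, and $g(\infty)=1$. The only zero of $f$ in $[0,\infty]$ is $\infty$, so the theorem applies.

The resulting unit $U=g+fh$ satisfies $U=1+O(s^{-n})$ at infinity, and $(U+1)/a\in\mathcal S$. Write $(U+1)/a=2\alpha/\chi_-$, with $\chi_-$ monic and Hurwitz. Then $\chi_+:=U\chi_-=2a\alpha-\chi_-$ is Hurwitz too. The polynomial $\beta:=(\chi_+-\chi_-)/2$ has degree at most $\deg\alpha$, and $a\alpha\pm\beta=\chi_\pm$. So the controller $\beta/\alpha$ serves for both signs. ∎

## 6. Discussion

Nussbaum [7] showed that a nonlinear adaptive law can dispense with the sign of a scalar input coefficient. For multivariable systems, Byrnes and Willems [8] proposed switching through a finite *unmixing set*. This is a set of matrices such that every invertible high-frequency gain becomes Hurwitz on multiplication by one of them. Mårtensson [9] established that such sets exist, and Ilchmann and Logemann [10] give a controller based on them.

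In this terminology, $N_{\rm s}(m,\infty)$ is the least size of an unmixing set for diagonal gains. We are not aware of an earlier determination of this number, or of a subexponential bound for bounded magnitudes. Our results do not address arbitrary invertible gains.

The nonlinear example in [1] tolerates reversal because its input map oscillates. Here the mechanism is that a loop passing through several channels sees only the product of their signs. The simplest instance is a rotation, which remains a rotation when both of its channels are reversed. Proposition 2.1 is in this respect related to the stabilization by rotation studied by Crauel, Damm and Ilchmann [11].

Several other ingredients have precedents. Obtaining real zeros from widely separated coefficients goes back to Hutchinson [12] and, for matrices, to Fisher and Fuller [13]. The connection between parametric paths and Newton polygons is treated by Hrubeš and Yehudayoff [14]. The arithmetic progressions of active holes are in the spirit of Ruzsa and Szemerédi [15]. The square-root example is a baby-step/giant-step scheme, as in [16].

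The bound in Theorem 1.2(iii) is the best that Proposition 3.4 can give, apart from the value of $c_0$. Packings are paths in a graph on the endpoints, and Gusfield [17] proved that a parametric shortest path problem on $r$ vertices has at most $r^{O(\log r)}$ breakpoints. This observation does not give a lower bound for arbitrary static feedback.

Finally, (3.1) merely joins each group into a chain and feeds back the outputs of the chains. So there are plants $\operatorname{diag}(s^{-k_1},\dots,s^{-k_r})$, with $r$ arbitrarily large, that are stabilizable by static output feedback and have order at least $r^{c\ln r}$, for an absolute $c>0$. The feedback matrix has only $r^2$ entries.

## 7. Conclusion

For linear systems with many channels, the positive/negative dichotomy costs much less than one bit per channel. For the integrator system with unrestricted magnitudes, it costs exactly $\lfloor m/2\rfloor+1$ bits under static feedback and $\lceil m/2\rceil$ under dynamic feedback. With known magnitude bounds, it costs one bit under dynamic feedback and at most $\exp(O(\sqrt{\ln m}))$ bits under static feedback.

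The true static cost remains open. For wide magnitude intervals it lies between $\log_2(m+1)$ and the upper bound just stated.

The designs for bounded magnitudes use gains of very different sizes, and we make no claim about their transient performance. All the results concern constant polarities.
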